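# Buying and Selling Quality: A Square-Root Law for Replacing Samples in Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaabouni and Gamarnik price a high-quality regression sample by the number of low-quality samples that contribute as much to a condition for support recovery. We ask when one kind of sample can actually be turned into the other. The conversion may not use the unknown $s$-sparse signal in $\mathbb R^p$, and its output must be close in total variation to genuine data. Let $\kappa>1$ be the ratio of the noise variances. The two directions have different prices. Once the signal can be estimated consistently, high-quality samples *sell* for $\kappa$ low-quality samples each, and for no more. *Buying* $m\ge\log^{10}p$ high-quality samples takes on the order of
$$\kappa\big(m+k\log(ep/k)\big),\qquad k=\min\{p,\;s\sqrt m\},$$
low-quality samples. For every fixed $\kappa>1$, the buying price can therefore grow polynomially in the dimension while the selling price stays bounded. Our conversions run in polynomial time and our lower bounds hold against all conversions. Both extend to data sets containing samples of each quality.

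## 1 Introduction

### 1.1 Overview and Previous Work

#### 1.1.1 Sparse regression with mixed-quality data

An unknown signal $\beta\in\mathbb R^p$ with at most $s$ non-zero entries is observed through
$$Y=X\beta+Z. \tag{1}$$
The entries of $X$ are independent standard Gaussians. The entries of $Z$ are independent centered Gaussians, of variance $\sigma_1^2$ on $n_1$ *high-quality* rows and $\sigma_2^2>\sigma_1^2$ on $n_2$ *low-quality* rows. We write $\kappa=\sigma_2^2/\sigma_1^2$.

Chaabouni and Gamarnik (2026) gave sufficient conditions for support recovery in this model that are linear in $(n_1,n_2)$. They called the ratio of the two coefficients the *Price of Quality*. It is below $2$ for their agnostic decoder. For the decoder that knows the variances, it is at most $\kappa$ and approaches $\kappa$ at low signal-to-noise ratio. They also showed that the Lasso threshold $n_{\rm ALG}\simeq 2s\log p$ of Wainwright (2009) counts both kinds of samples equally.

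Other tasks set other prices.

- **Estimation.** The optimal squared error is of order $\sigma^2s\log(ep/s)/n$ (see Bellec et al., 2018). This gives a price of order $\kappa$.
- **Detection.** For $s\le p^{1/2-c}$, the smallest detectable $\|\beta\|^2$ is of order $\sigma^2\min\{s\log p/n,\ n^{-1/2}\}$ (Ingster et al., 2010). Matching $m\le(s\log p)^2$ high-quality samples thus takes on the order of $\min\{\kappa s\sqrt m\log p,\ \kappa^2m\}$ low-quality ones. This is the strongest earlier obstruction that we know of in this range, and the price it gives is $O(\kappa^2)$.

All these prices are bounded when $\kappa$ is fixed. None of them says that low-quality samples can stand in for high-quality ones in an arbitrary analysis.

#### 1.1.2 Comparison of experiments

Blackwell (1953) and Le Cam (1964) formalized replacement for all purposes: one experiment replaces another if it can simulate it without knowing the parameter. Gaussian linear models with fixed designs and unrestricted signals were compared by Hansen and Torgersen (1974) and Swensen (1980). There, the comparison is decided by the semidefinite order of the information matrices. This criterion makes no use of sparsity, nor of the freedom to generate a new random design.

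More recently, Axelrod et al. (2020, 2022) studied how to produce more samples of the *same* quality. Lou et al. (2024) built efficient conversions between noise distributions. Bresler and Harbuzova (2026) trade samples against signal strength in noisy $k$-XOR, in particular by padding with pure noise. Our argument also draws on the known link between sparse regression and negatively spiked covariance models (Brennan and Bresler, 2020; Buhai et al., 2024).

### 1.2 Our work

We ask when a data set of composition $\mathbf n=(n_1,n_2)$ can simulate one of composition $\mathbf m=(m_1,m_2)$. Define their *precisions*
$$N=n_1+n_2/\kappa,\qquad M=m_1+m_2/\kappa. \tag{2}$$
Precision cannot be created (Proposition 2.1). If this were the only constraint, the price would be $\kappa$ in both directions. Two questions remain.

- **Selling:** can high-quality samples be turned into low-quality ones with no loss of precision?
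- **Buying:** how much precision does it take to increase the number of high-quality samples?

#### 1.2.1 Selling quality

Theorem 1 shows that selling is asymptotically lossless as soon as $N=\omega(s\log(ep/s))$. This is the condition under which $\beta$ can be estimated with error $o(\sigma_1)$.

#### 1.2.2 Buying quality

Our main result, Theorem 2, shows that buying has a second threshold, at precision
$$N^\star=k\log(ep/k),\qquad k=\min\{p,\ s\sqrt{m_1}\}. \tag{3}$$
Far above $N^\star$, the conversion succeeds at rate $\kappa$. Far below it, the output of every conversion can be told from genuine data with probability tending to one. The threshold has the usual form of a sparse sample complexity, with the sparsity inflated by the factor $\sqrt{m_1}$.

### 1.3 Contributions, Outline and Notations

We make three contributions.

1. We determine, up to constant factors, the cost of manufacturing high-quality samples of a sparse signal.
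2. We find the exact selling price, and deduce that exchange is irreversible over a polynomially wide range of sample sizes.
3. We bound the negative correlation that any conversion can place among the relevant features. This is the quantity that makes buying expensive.

Section 2 gives the definitions. Sections 3 and 4 treat selling and buying, and Section 5 concludes. Complete proofs are in the appendices.

We use the following conventions.

- All parameters may depend on $p$, and limits are taken as $p\to\infty$. The number $\varepsilon\in(0,1)$ is fixed, and $C$ denotes absolute constants.
- $f\simeq g$ means $f=(1+o(1))g$, and "w.h.p." means with probability tending to one.
- $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $s_i(\cdot)$ is the $i$-th largest singular value.
- $X_j$ is the $j$-th column of $X$, and $X_B$ collects the columns in $B$.

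## 2 Preliminaries

Let $P^{\mathbf n}_\beta$ be the law of $(X,Y)$ in (1). The variances, the quality of each row and the bound $s$ are known. A *converter* is a randomized map $\mathcal K$ from data sets to data sets. The *deficiency* is
$$\delta(\mathbf n,\mathbf m)=\inf_{\mathcal K}\ \sup_{\|\beta\|_0\le s}\ \mathrm{TV}\big(\mathcal KP^{\mathbf n}_\beta,\ P^{\mathbf m}_\beta\big).$$
If $\delta(\mathbf n,\mathbf m)\to0$, any procedure designed for $\mathbf m$ can be run on the converted data, and all its error probabilities change by $o(1)$. The deficiency is non-increasing in $n_1,n_2$ and non-decreasing in $m_1,m_2,s$.

**Features given labels.** Let $b=\|\beta\|^2$ and $\nu=\beta/\|\beta\|$, with $\nu$ any unit vector if $\beta=0$. Given $Y$, the rows of $X$ are independent, and a row with label $Y_i$ and noise variance $\sigma^2$ has law
$$\mathcal N\Big(\frac{Y_i\,\beta}{\sigma^2+b},\ I-\rho\,\nu\nu^T\Big),\qquad \rho=\frac b{\sigma^2+b}. \tag{4}$$
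We call $-\rho\nu\nu^T$ the *negative spike*. For $n$ rows of the same variance, put $\xi=X^TY/\|Y\|$. Then (4) gives
$$\|Y\|^2=(\sigma^2+b)\chi_n^2,\qquad \xi\mid Y\sim\mathcal N(\sqrt\rho\,\chi_n\nu,\ I-\rho\nu\nu^T),\qquad \|X\nu\|^2-\langle\xi,\nu\rangle^2=(1-\rho)\chi^2_{n-1}, \tag{5}$$
where the last variable is independent of $(Y,\xi)$.

**Standard tools.** We use the following facts.

- **(F1)** From $n\ge Cs\log(ep/s)$ samples of variance $\sigma^2$, a suitably tuned Lasso satisfies $\|\hat\beta-\beta\|^2\le C\sigma^2s\log(ep/s)/n$ w.h.p., uniformly over $s$-sparse $\beta$ (Bellec et al., 2018). Keeping its $s$ largest entries at most doubles $\|\hat\beta-\beta\|$.
- **(F2)** For a standard Gaussian $n\times d$ matrix $H$ and fixed $A,B$, we have $\mathbb E\|AHB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|$. If $n\ge d$, then $\mathbb Es_d(H)\ge\sqrt n-\sqrt d$ (Gordon, 1985). A $1$-Lipschitz function of $H$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
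- **(F3)** By Pinsker's inequality, $\mathrm{TV}(\mathcal N(\theta,\Sigma),\mathcal N(\theta',I))\le C(\|\theta-\theta'\|+\|\Sigma-I\|_F)$.

A converter may compute $\hat\beta$ from a separate batch, subtract $X\hat\beta$ from the remaining labels, and add $X'\hat\beta$ to the labels of its output $(X',Y')$. This replaces $\beta$ by the $2s$-sparse vector $\beta-\hat\beta$. We call this *localizing*. Such sample splitting is classical in Le Cam theory (Nussbaum, 1996).

**Proposition 2.1 (Precision cannot be created).** *If $s,N\to\infty$ and $M\ge(1+\varepsilon)N$, then $\delta(\mathbf n,\mathbf m)\to1$.*

The proof, in Appendix A, is a standard comparison of estimation errors.

## 3 Selling quality

**Theorem 1 (Selling is lossless).** *Assume $N=\omega(s\log(ep/s))$. If $m_1\le n_1$ and $M\le(1-\varepsilon)N$, then $\delta(\mathbf n,\mathbf m)\to0$, and a polynomial-time converter achieves this.*

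*Proof Sketch.* We localize, pad the surplus high-quality rows with pure-noise rows, and apply a random rotation. By symmetry, only the three statistics in (5) need to be matched. Padding spreads a strong spike on a few rows into a weak spike on many. The number of rows to use depends on $\|\beta\|^2$, and an estimate with error $O_P(N^{-1/2})$ is accurate enough. Appendix B has the details. ∎

Theorem 1 has two consequences.

- **Selling price.** Combined with Proposition 2.1, it shows that for $s\to\infty$, a batch of $n_1=\omega(s\log(ep/s))$ high-quality samples yields $\simeq\kappa n_1$ low-quality samples and no more.
- **Transfer of guarantees.** Every high-probability guarantee for $(1-\varepsilon)\kappa n_1$ low-quality samples carries over to that batch, with polynomial overhead.

## 4 Buying quality

**Theorem 2 (Threshold for buying).** *Assume*
$$\liminf\kappa>1,\qquad m_1\ge(1+\varepsilon)n_1,\qquad m_1\ge\log^{10}p,\qquad M\le(1-\varepsilon)N.$$
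*Let $k$ and $N^\star$ be as in (3).*

1. *If $N=\omega(N^\star)$, then $\delta(\mathbf n,\mathbf m)\to0$, and a polynomial-time converter achieves this.*
2. *If $N=o(N^\star)$, then $\delta(\mathbf n,\mathbf m)\to1$.*
3. *If $k=o(p)$ and $N=O(N^\star)$, then $\liminf\delta(\mathbf n,\mathbf m)>0$.*

*In particular, when $k=o(p)$, the deficiency vanishes if and only if $N/N^\star\to\infty$.*

*Proof Sketch.* Take $\sigma_1=1$. Someone who knows $\beta$ can see the negative spike in $m_1$ rows once $\|\beta\|^2\gtrsim m_1^{-1/2}$. The converter screens the coordinates down to a set $B$ of size about $k$, leaving $\|\beta_{B^c}\|^2\lesssim s\log(ep/k)/N$. On $B$, it draws features first and labels them by least squares. Off $B$, it draws labels first and generates features from (4) with the spike left out. The omission is invisible when $N=\omega(N^\star)$.

For the converse, we take entries of size $a$ with $Na^2=\frac1{20}\log(p/k)$, too small to be located. The test sums the inner products between distinct relevant columns, after projecting out the labels. Genuine data make this sum negative. For converted data, a double application of an insertion identity for the posterior splits its mean into a non-negative square and a term inherited from the input. The inherited term is at most what the best $m_1$ input rows supply, which falls short. Appendix C has the details. ∎

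**Corollary 4.1 (Buying price).** *Assume $\liminf\kappa>1$, $s\to\infty$ and $m\ge\log^{10}p$, and let $k=\min\{p,s\sqrt m\}$. For fixed $\delta_0\in(0,1)$, the least $n_2$ with $\delta((0,n_2),(m,0))\le\delta_0$ is*
$$\Theta\Big(\kappa\big(m+k\log(ep/k)\big)\Big).$$
*It is $\simeq\kappa m$ when $k\log(ep/k)=o(m)$.*

*Proof.* We argue along subsequences. If $N=\omega(m+N^\star)$, part 1 gives $\delta\to0$. Suppose $N=o(m+N^\star)$. If $N\le m/2$, then $\delta\to1$ by monotonicity and Proposition 2.1. If $N>m/2$, then $N=o(N^\star)$, and part 2 gives $\delta\to1$ even with four times as much data. The last claim follows from part 1 and Proposition 2.1. ∎

These results can be read as follows.

- **An unbounded price for a bounded gap in quality.** Let $s=p^\theta$ with $0<\theta<2/3$, and let $m=n_{\rm ALG}$. The price per sample is of order $\kappa\sqrt{s\log p}$, even if $\kappa=1.01$. At this same sample size, the Lasso threshold values the two kinds of samples equally.
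- **Irreversibility.** Suppose $s\log(ep/s)\ll m\ll k\log(ep/k)$. A batch of $m$ high-quality samples sells for $\simeq\kappa m$ low-quality ones. The proceeds cannot buy back any fixed fraction of the batch.
- **No discount for a small upgrade.** The owner of $0.99\,m_1$ high-quality samples faces the same threshold $N^\star$ as the owner of none.
- **Where sparsity stops helping.** Once $s\ge p/\sqrt m$, the cost has the same order as for unrestricted signals.

**Remark 4.1 (Limitations).**

- The deficiency is a worst case over all $s$-sparse signals. The hard signals take values in $\{0,\pm a\}$ and have low signal-to-noise ratio. A known, sufficiently large floor on the non-zero entries defines a different and easier problem.
- The exponent $10$ is not optimized. We do not treat the boundary cases $M\simeq N$ and $n_1<m_1\le(1+o(1))n_1$.
- Running times refer to real arithmetic with exact Gaussian sampling.

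## 5 Conclusion and Future Work

Understood as literal replacement, quality has a selling price and a buying price. The first is the variance ratio. The second exceeds it by a factor of order $1+k\log(ep/k)/m$. The gap arises because a data set carries negative correlation among its relevant features as well as precision. A converter that cannot locate those features can spread this correlation over more rows, but cannot concentrate it.

It would be interesting to find the limiting deficiency when $N/N^\star$ tends to a constant, and the cost of a single high-quality sample. Other natural extensions are arbitrary variance profiles and converters that do not know which rows are of high quality.

## A Proof of Proposition 2.1

Scale so that $\sigma_1=1$. Let $D$ be the diagonal matrix of inverse noise variances, so that $\operatorname{tr}D=N$ and $\operatorname{tr}D^2\le N$. Choose $d\to\infty$ with $d\le s$ and $d^2=o(N)$. Draw the first $d$ entries of $\beta$ from $\mathcal N(0,I_d)$ and set the others to zero.

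We have $\mathbb E\|X_{[d]}^TDX_{[d]}-NI\|_F^2\le2d^2N=o(N^2)$. Hence the posterior is Gaussian, and all eigenvalues of its covariance are $(1+o_P(1))/N$. Among balls of a given radius, the one centered at the posterior mean has the largest posterior mass. So every estimator has squared error above $d/((1+\varepsilon/2)N)$ w.h.p.

On genuine data of composition $\mathbf m$, weighted least squares on $[d]$ has squared error $(1+o_P(1))d/M$, which is below that level w.h.p. Its error therefore distinguishes genuine from converted data. ∎

## B Proof of Theorem 1

Here and in Section C.1, all estimates are uniform in $\beta$. A converter returns an arbitrary output if one of its steps is undefined.

**Proposition B.1.** *If $n=\omega(s\log(ep/s))$ and $m=\lfloor(1-\varepsilon)\kappa n\rfloor$, then $\delta((n,0),(0,m))\to0$, by a polynomial-time converter.*

To deduce the theorem, keep $m_1$ high-quality samples and all the low-quality ones, and put $n=n_1-m_1$. The hypothesis gives $m_2-n_2\le\kappa(n-\varepsilon N)$. If $n\le\varepsilon N$, no conversion is needed. Otherwise $n=\omega(s\log(ep/s))$ and $m_2-n_2\le(1-\varepsilon)\kappa n$, so Proposition B.1 supplies the missing samples. ∎

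### B.1 Proof of Proposition B.1

**Lemma B.2.** *For $|t|,|t'|\le1/2$ and $0\le\ell\le m$, with independent chi-square variables,*
$$\mathrm{TV}\big((1+t)\chi^2_\ell+\chi^2_{m-\ell},\ (1+t')\chi^2_m\big)\le C\big(|t|+|t\ell-t'm|/\sqrt m\big).$$

*Proof.* The first variable equals $(1+tB)\chi_m^2$, where $B$ is an independent Beta variable with mean $\ell/m$ and variance at most $1/m$. Given $B$, (F3) bounds the distance by $C\sqrt m\,|tB-t'|$. Average over $B$. ∎

**The converter.** Scale so that $\sigma_1=1$. Set aside two batches of size $n_0=\lfloor\varepsilon n/4\rfloor$. Localize with the first, so that by (F1) we may assume $b=\|\beta\|^2=o(1)$. From the labels $Y^{(2)}$ of the second, compute $\hat b=(\|Y^{(2)}\|^2/n_0-1)_+=b+O_P(n^{-1/2})$. Put
$$\ell=\Big\lceil m\,\frac{1+\hat b}{\kappa+\hat b}\Big\rceil,\qquad \ell'=\lceil m/\kappa\rceil,\qquad \ell^\star=m\,\frac{1+b}{\kappa+b}.$$
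Then $\ell'\le\ell\le m$, and w.h.p. $\ell\le n-2n_0$. The derivative of $\ell^\star$ in $b$ is at most $m/\kappa\le n$. Hence
$$\ell=\ell^\star+O_P(\sqrt n),\qquad \ell^\star=\Theta(n). \tag{6}$$

Let $(X,Y)$ be $\ell$ unused samples. Independently draw a standard Gaussian $(m-\ell)\times p$ matrix $H$, a uniformly random orthogonal $m\times m$ matrix $O$, and a $\chi^2_{m-\ell'}$ variable. Output
$$X'=O\begin{pmatrix}X\\H\end{pmatrix},\qquad Y'=\sqrt{\kappa\,\Xi}\ O\begin{pmatrix}Y/\|Y\|\\0\end{pmatrix},\qquad \Xi=\sum_{i\le\ell'}Y_i^2+\chi^2_{m-\ell'}.$$

**Analysis.** Condition on the first two batches. For both the output and genuine data, the rows of $X'(I-\nu\nu^T)$ are independent standard Gaussians on $\nu^\perp$, independent of $(X'\nu,Y')$. In both cases the law of this pair is invariant under orthogonal maps of $\mathbb R^m$. It therefore suffices to compare the laws of
$$\big(\|Y'\|^2/\kappa,\ \ \langle\xi',\nu\rangle,\ \ \|X'\nu\|^2-\langle\xi',\nu\rangle^2\big),\qquad \xi'=X'^TY'/\|Y'\|.$$
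Let $\rho=b/(1+b)$ and $\rho'=b/(\kappa+b)$, so that $\rho\ell^\star=\rho'm$. By (5), this triple equals
$$\text{genuine:}\quad\big((1+b/\kappa)\chi_m^2,\ \ \sqrt{\rho'}\chi_m+\sqrt{1-\rho'}\,g,\ \ (1-\rho')\chi^2_{m-1}\big),$$
$$\text{output:}\quad\big(\Xi,\ \ \sqrt\rho\,\chi_\ell+\sqrt{1-\rho}\,g,\ \ (1-\rho)\chi^2_{\ell-1}+\chi^2_{m-\ell}\big).$$
In each line, $g\sim\mathcal N(0,1)$ and the third entry are independent of each other and of everything else.

We have $\chi_m=\sqrt m+O_P(1)$ and, by (6), $\chi_\ell=\sqrt{\ell^\star}+O_P(1)$. Since $\rho,\rho'\to0$, (F3) lets us replace both middle entries by an independent $\mathcal N(\sqrt{\rho'm},1)$ variable at cost $o(1)$. The three entries are then independent.

The first entries are close by Lemma B.2, because $\Xi=(1+b)\chi^2_{\ell'}+\chi^2_{m-\ell'}$ and $|b\ell'-bm/\kappa|\le b$. So are the third entries, because $|\rho(\ell-1)-\rho'(m-1)|=O_P(b\sqrt n)=o_P(\sqrt m)$. ∎

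## C Proof of Theorem 2

**Proposition C.1.** *Let $m\to\infty$ and $k=\min\{p,s\sqrt m\}$. If $n\ge(1+\varepsilon)\kappa m$ and $n/\kappa=\omega(k\log(ep/k))$, then $\delta((0,n),(m,0))\to0$, by a polynomial-time converter.*

**Proposition C.2.** *Fix $R>0$ and $\Delta\in(0,1)$. Assume $k=s\sqrt m=o(p)$ and*
$$\log^{10}p\le m\le N\le Rk\log(p/k),\qquad (1-1/\kappa)(1-n_1/m)\ge\Delta.$$
*Then $\liminf\delta(\mathbf n,(m,0))$ is positive and is at least $1-CR/\Delta$.*

For part 1, keep the $n_1$ high-quality samples and $m_2$ low-quality ones. Put $m=m_1-n_1\to\infty$ and $n=n_2-m_2$. Then $n\ge\kappa m+\varepsilon\kappa N$ and $N\ge m$. Since $t\log(ep/t)$ increases on $[1,p]$, Proposition C.1 applies.

Part 3 follows from Proposition C.2 with $m=m_1$. So does part 2 when $k=o(p)$, by letting $R\downarrow0$.

After passing to a subsequence, the remaining case of part 2 is $k=\Theta(p)$ and $N=o(p)$. Let $s'=\lceil\sqrt{Np/m_1}\rceil$. Then $k'=s'\sqrt{m_1}=\Theta(\sqrt{Np})$, so $k'=o(p)$, $N=o(k')$, and eventually $s'\le s$. Apply the previous case with sparsity $s'$. ∎

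### C.1 Proof of Proposition C.1

Scale so that $\sigma_2=1$ and $\sigma_1^2=1/\kappa$. Split the data into two batches of size $n_0=\lfloor\varepsilon n/8\rfloor$ and a third of size $n_3\ge(1-\varepsilon/4)n\ge(1+\varepsilon/2)\kappa m$. After localizing with the first batch, we may assume that $\|\beta\|\le1$ and that the support $S$ of $\beta$ has size at most $2s$.

**Step 1: screening.** We threshold marginal correlations, as in Fan and Lv (2008). Compute $\xi$ from the second batch, and let
$$B=\{j:|\xi_j|\ge t\},\qquad t=\sqrt{2\log(p/k)}.$$
By (5), $\mathbb E|B|\le2s+pe^{-t^2/2}\le3k$. Given the labels, $\xi$ has covariance at most $I$ and mean $c\beta$, where $c\ge\sqrt{n_0}/3$ w.h.p. Thus
$$c\|\beta_{B^c}\|\le\|\xi_{S\setminus B}\|+\|(\xi-c\beta)_S\|\le t\sqrt{2s}+O_P(\sqrt s).$$
If $k<p$, this gives $\kappa\sqrt m\|\beta_{B^c}\|^2=O_P(\kappa k\log(ep/k)/n)=o_P(1)$. If $k=p$, then $B^c$ is empty. Conditioning on the first two batches, we may therefore assume
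$$d:=|B|=o(n/\kappa),\qquad \theta:=\beta_{B^c},\qquad b:=\|\theta\|^2=o\big(1/(\kappa\sqrt m)\big). \tag{7}$$

**Step 2: the coordinates in $B$.** Let $(X,Y)$ be the third batch, and let $\hat\beta_B$ be the least-squares fit of $Y$ on $X_B$. Let $(\tilde X,\tilde Y)$ be the coordinates of $(X_{B^c},Y)$ in an orthonormal basis of the orthogonal complement of the columns of $X_B$. Given $X_B$, rotational invariance shows that:

- $\hat\beta_B\sim\mathcal N\big(\beta_B,(1+b)(X_B^TX_B)^{-1}\big)$;
- $(\tilde X,\tilde Y)$ consists of $n_3-d$ samples with signal $\theta$ and unit noise, independent of $\hat\beta_B$.

Draw a standard Gaussian $m\times d$ matrix $X'_B$, and put
$$\Lambda=X_B'(X_B^TX_B)^{-1}X_B'^T,\qquad \Sigma=\kappa^{-1}I-\Lambda.$$
By (F2) and (7), $\kappa\|\Lambda\|\le(1+\varepsilon/2)^{-1}+o_P(1)$, which is at most $1-\varepsilon/4$ w.h.p. Condition on $X_B,X_B'$ with this property. The eigenvalues of $\Sigma^{-1}$ then lie in $[\kappa,4\kappa/\varepsilon]$, and at most $d$ of them differ from $\kappa$.

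**Step 3: the remaining coordinates.** Draw $Y''\sim\mathcal N(0,\Sigma)$ and put $v=\Sigma^{-1}Y''$. Then $\|v\|^2=O_P(\kappa m)$ and $\|v\|^2\le\kappa m+o_P(n)$. Also $\|\tilde Y\|^2\ge(1-o_P(1))n_3$, so $\|v\|\le\|\tilde Y\|$ w.h.p. With a fresh standard Gaussian matrix $H$, output $X_B'$ together with
$$X'_{B^c}=\frac{v\,\tilde Y^T\tilde X}{\|\tilde Y\|^2}+\Big(I-\frac{vv^T}{\|\tilde Y\|^2}\Big)^{1/2}H,\qquad Y'=X_B'\hat\beta_B+Y''.$$

**Step 4: analysis.** We make three replacements, each of cost $o(1)$ in total variation by (7).

(a) Given $Y''$ and $\tilde Y$, (5) shows that $X'_{B^c}$ is Gaussian, with mean $v\theta^T/(1+b)$ and covariance
$$I-\frac{vv^T}{\|\tilde Y\|^2}\otimes\frac{\theta\theta^T}{1+b}.$$
By (F3), we may replace it by $v\theta^T+H$ at cost $O(b+b^{3/2}\|v\|)$.

(b) We replace $(v\theta^T+H,\ Y'')$ by $(H,\ H\theta+\Sigma^{1/2}W)$, with $W$ an independent standard Gaussian vector. In an eigenbasis of $\Sigma$, both pairs have independent rows. For an eigenvalue $\Sigma_i$, put $r_i=b/\Sigma_i$. The two laws of row $i$ differ only in the feature along $\theta$ and the label. After dividing the label by $\sqrt{\Sigma_i}$, these two variables have covariance
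$$\begin{pmatrix}1+r_i&\sqrt{r_i}\\\sqrt{r_i}&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&\sqrt{r_i}\\\sqrt{r_i}&1+r_i\end{pmatrix},$$
respectively. Both determinants equal $1$, and the Kullback–Leibler divergence is $r_i^2/2$. The total divergence is $O(m\kappa^2b^2)$.

(c) The independent vector $X_B'(\hat\beta_B-\beta_B)$ has law $\mathcal N(0,(1+b)\Lambda)$. We replace it by a $\mathcal N(0,\Lambda)$ vector at cost $O(b\sqrt m)$.

After these replacements, $X'_{B^c}$ is standard Gaussian, and $Y'-X'\beta$ is independent of it with law $\mathcal N(0,\Lambda+\Sigma)=\mathcal N(0,\kappa^{-1}I)$. This is the law of genuine data given $X_B'$. ∎

### C.2 Proof of Proposition C.2

Scale so that $\sigma_1=1$. Adding low-quality samples only helps the converter, so assume $Rk\log(p/k)\le N\le Rk\log(p/k)+1$. Set
$$L=\log\frac pk,\quad \mu^2=\frac L{20},\quad a^2=\frac{\mu^2}N,\quad \bar s=\frac s2,\quad q=\frac{\bar s}p,\quad \tau=\bar s\sqrt m,\quad x=\frac1{40R}.$$
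Constants in $O(\cdot)$ may depend on $R$ and on the level $K$ introduced below, while $C$ remains absolute. The hypotheses give
$$L\to\infty,\qquad a^2\tau\to x,\qquad \tau/p=e^{-L}/2,\qquad m\le N=O(\tau L)=o(p),\qquad \bar s=\Omega(\log^4p). \tag{8}$$

**The prior.** Let $\beta=au$, where the $u_j$ are independent, equal to $\pm1$ with probability $q/2$ each, and zero otherwise. Let $S$ be the support of $u$. Then $|S|>s$ has probability at most $e^{-\bar s/3}$.

Fix a converter. Let $\mathbb P$ be the joint law of $u$ and its output $(X',Y')$, and let $\mathbb P^\star$ be the joint law of $u$ and genuine data. It suffices to bound $\mathrm{TV}(\mathbb P,\mathbb P^\star)$ from below.

**The test.** Call $X'\in\mathbb R^{m\times p}$ *regular* if, for all non-empty $B\subseteq[p]$ and all $i\le m$,
$$\Big(\sum_{l\le i}s_l(X'_B)^2\Big)^{1/2}\le\sqrt{i|B|}+\sqrt{m\min(i,|B|)}+3\sqrt{|B|\log p}. \tag{9}$$
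The left side is $1$-Lipschitz and at most $\sqrt{\min(i,|B|)}\,\|X_B'\|$. By (F2), a standard Gaussian matrix fails to be regular with probability at most $m\sum_{b\ge1}p^{b-9b/2}=o(1)$.

If $X'$ is regular, let $G$ be obtained by projecting its columns orthogonally to $Y'$. Otherwise let $G=0$. Then $G$ also satisfies (9). In particular, $\|G_j\|^2\le2m$ for large $p$. Define
$$T=\sum_{j\ne l}u_ju_l\langle G_j,G_l\rangle,\qquad F=T/\tau+(1-\Delta)x.$$

**Lemma C.3 (Genuine data).** *Under $\mathbb P^\star$, we have $F=T^\circ-\Delta x+o_P(1)$, where $\mathbb E^\star T^\circ=0$ and $\mathbb E^\star(T^\circ)^2\le2$.*

*Proof.* Let $T^\circ=\tau^{-1}\sum_{j\ne l}u_ju_l\langle X_j',X_l'\rangle$. It is centered, with variance $2p(p-1)q^2m/\tau^2\le2$. With $\xi'=X'^TY'/\|Y'\|$, a regular $X'$ gives
$$T=\tau T^\circ-\langle\xi',u\rangle^2+\|\xi_S'\|^2.$$
Apply (5) given $u$, with $|S|=(1+o_P(1))\bar s$ and $\rho=(x+o_P(1))/\sqrt m$. Since $\rho m\to\infty$, we get $\langle\xi',u\rangle^2=(1+o_P(1))|S|\rho m=(x+o_P(1))\tau$. Also $\|\xi'_S\|^2=O_P(\sqrt m+\bar s)=o_P(\tau)$. ∎

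**Lemma C.4 (Converted data).** *For converted data, there is a variable $\tilde F$, equal to $F$ w.h.p., such that for every fixed $K\ge1$,*
$$\mathbb E\min(\tilde F,K)\ge-C/K-o(1).$$
*The error terms are uniform over converters.*

Lemma C.4 is proved in Section C.3. To conclude, let $\phi(z)=\max(-K,\min(z,K))$, so that $\min(z,K)\le\phi(z)\le z+z^2/K$. The two lemmas give
$$2K\,\mathrm{TV}(\mathbb P,\mathbb P^\star)\ge\mathbb E\phi(F)-\mathbb E^\star\phi(F)\ge\Delta x-(C+2+x^2)/K-o(1).$$
Taking $K$ large proves the first claim.

With $K=1$, Lemma C.4 bounds the mean of the negative part of $\tilde F$ by $1+C+o(1)$. By Markov's inequality, $\mathbb P(F\le-\Delta x/2)\le C/(\Delta x)+o(1)$. By Lemma C.3, $\mathbb P^\star(F>-\Delta x/2)\le C/(\Delta x)+o(1)$. This proves the second claim. ∎

### C.3 Proof of Lemma C.4

Let $(X,Y)$ be the input, with $n=n_1+n_2$ rows and noise $Z=Y-aXu$. Let $D$ be the diagonal matrix of inverse variances. Then $\kappa^{-1}I\preceq D\preceq I$ and $\operatorname{tr}D=N$, so $n/\kappa\le N\le n$.

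Let $\mathcal F$ be generated by the input and the output. The posterior of $u$ given $\mathcal F$ is its posterior given the input. Define the $\mathcal F$-measurable quantities
$$y=DY,\qquad \hat y=y/\|y\|,\qquad g_j=\langle X_j,\hat y\rangle,\qquad X_j^\perp=X_j-g_j\hat y,$$
$$w_j=q\,e^{-\mu^2/2}\cosh(\mu g_j),\qquad v_0=qe^{9\mu^2},\qquad v_j=\min(w_j,v_0).$$

A *site* is a pair $\alpha=(j,\pm)$ with $j\notin S$. Write $X_\alpha=\pm X_j$, and likewise $X_\alpha^\perp$ and $G_\alpha$. *Inserting* $\alpha$ means setting $u_j=\pm1$. This multiplies the posterior probability of $u$ by
$$\lambda_\alpha=\frac q{2(1-q)}\exp\Big(a\langle X_\alpha,D(Y-aXu)\rangle-\frac{a^2}2\langle X_\alpha,DX_\alpha\rangle\Big).$$
Finally, let $\tilde A$ have columns $\sqrt{v_j}X_j^\perp$ for $j\notin S$. Let $\tilde A_1$ consist of its high-quality rows, and let $A=D^{1/2}\tilde A$.

#### C.3.1 A good event

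We claim that on an event $\mathcal G$ of probability at least $1-p^{-20}$, we have $|S|\le s$ and $a\|y\|\le2\mu$, and uniformly over distinct $j,l\notin S$,
$$\lambda_{j+}+\lambda_{j-}\le(1+o(1))\,w_j, \tag{10}$$
$$e^{\pm a^2\langle X_j,DX_l\rangle}=1\pm a^2\langle X_j^\perp,DX_l^\perp\rangle+O(a^2\log^2p),\qquad a^2\langle X_j^\perp,DX_j^\perp\rangle\le2\mu^2, \tag{11}$$
$$\|\tilde A\|\le\|w\|_1^{1/2}+2\sqrt{nv_0},\qquad \|\tilde A_1\|\le\|w\|_1^{1/2}+2\sqrt{mv_0}. \tag{12}$$
Each of the $O(p^2)$ estimates below fails with probability at most $p^{-30}$. For $|S|\le s$, this follows from (8).

By (F2), a standard Gaussian vector $z$ satisfies $\|D^{1/2}z\|=\sqrt N+O(\sqrt{\log p})$. Apply this to $D^{1/2}Z$, to $X\nu$ and to each $X_j$. Since $\|\beta\|^2\le a^2s=O(m^{-1/2})$, we get $\|y-DZ\|=\|DX\beta\|=O(\sqrt N\,m^{-1/4})$. Therefore
$$a\|y\|=\mu\big(1+O(m^{-1/4})\big),\qquad \|aDZ-\mu\hat y\|=O(\mu m^{-1/4}),\qquad a^2\langle X_j,DX_j\rangle=\mu^2+o(1).$$
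Given $(u,X_S,Z)$, the columns outside $S$ are independent standard Gaussians. Hence
$$a\langle X_j,DZ\rangle=\mu g_j+O(\mu m^{-1/4}\sqrt{\log p})=\mu g_j+o(1).$$
This proves (10).

Next, $a^2\langle X_j,DX_l\rangle=O(a^2\sqrt{N\log p})=o(1)$, and its square is $O(a^2\log^2p)$. All the $g_j$ and $\langle\hat y,DX_j\rangle$ with $j\notin S$ are $O(\sqrt{\log p})$. Replacing $X$ by $X^\perp$ therefore changes each inner product in (11) by $O(\log p)$. This proves (11).

Under the same conditioning, $X^\perp_{S^c}$ is independent of $w$. Apply (F2), using $n_1\le m\le n$ and the Lipschitz constant $\sqrt{v_0}$. This gives (12), with failure probability at most $2e^{-m/2}$.

#### C.3.2 The weights and two spectral bounds

We claim that w.h.p.
$$\|w\|_1\le(1+o(1))\bar s,\qquad \|w\|_4^4\le pq^4e^{16\mu^2},\qquad \|w\|_2^2\le pq^2e^{8\mu^2}. \tag{13}$$
Condition on $(u,Y)$ with $|S|\le s$ and $a\|y\|\le2\mu$. By (4), each $g_j$ is Gaussian with variance at most $1$ and mean at most $2\mu$ in absolute value. Since $\cosh^4z\le\cosh4z$, we get $\mathbb Ew_j^4\le q^4e^{14\mu^2}$. Markov's inequality gives the second bound, and Cauchy–Schwarz gives the third.

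The sum of the $w_j$ outside $S$ has mean at most $\bar s$ and variance at most $pq^2e^{\mu^2}=o(\bar s^2)$. The sum over $S$ is at most $\sqrt s\|w\|_2\le\bar s\sqrt{s/p}\,e^{4\mu^2}=o(\bar s)$. This proves (13).

The event (13) belongs to $\mathcal F$. Redefine $G=0$ when it fails, and let $\tilde T,\tilde F$ be the resulting statistics. All terms involving $G$ then vanish off (13), so we may use (13) freely.

**The input.** By (8), $Nv_0=o(\bar s)$. Moreover,
$$A^TA=\kappa^{-1}\tilde A^T\tilde A+(1-\kappa^{-1})\tilde A_1^T\tilde A_1.$$
On $\mathcal G$, (12) shows that the first summand has norm at most $(\kappa^{-1}+o(1))\bar s$. The second has norm at most $(1-\kappa^{-1}+o(1))\bar s$ and rank at most $n_1$. Since $m/\kappa+(1-1/\kappa)n_1\le(1-\Delta)m$, we obtain
$$\|A\|^2\le2\bar s,\qquad \sum_{i\le m}s_i(A)^2\le(1-\Delta+o(1))\,\bar sm. \tag{14}$$

**The output.** Let $\gamma_1\ge\dots\ge\gamma_m$ be the eigenvalues of
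$$\Gamma=\sum_jw_jG_jG_j^T=\int_0^\infty G_{B_t}G_{B_t}^T\,dt,\qquad B_t=\{j:w_j>t\}.$$
The sum of the $i$ largest eigenvalues is subadditive. Also $\int|B_t|\,dt=\|w\|_1$ and $\int\min(i,|B_t|)\,dt\le i^{3/4}\|w\|_4$. So (9) and Minkowski's inequality give
$$\sqrt{i\gamma_i}\le\sqrt{i\|w\|_1}+\sqrt{m\,i^{3/4}\|w\|_4}+3\sqrt{\|w\|_1\log p}.$$
Now use (13), $(m/p)^{3/4}e^{4\mu^2}\to0$ and $\log p=o(m^{1/4})$. For a deterministic $\zeta\to0$, we get
$$\gamma_i\le\bar s\big(1+\zeta\,(m/i)^{1/4}\big)\qquad\text{for all }i\le m.$$

Partition the indices into blocks
$$I_0=\{i:i>\zeta m\},\qquad I_r=\{i:2^{-r}\zeta m<i\le2^{1-r}\zeta m\}\quad(1\le r\le\log_2m).$$
Let $G^r$ be the projection of $G$ on the eigenvectors indexed by $I_r$, and define $\Gamma^r$ and $T^r$ from $G^r$. Then $G^r$ is $\mathcal F$-measurable, $\tilde T=\sum_rT^r$, and $\sum_r\|G_j^r\|^2\le2m$. Furthermore,
$$\|\Gamma^r\|\le2\cdot2^{r/4}\bar s,\qquad \operatorname{tr}\Gamma^r\le2\cdot2^{-3r/4}\bar sm,\qquad \|\Gamma^r\|_F\le2\cdot2^{-r/4}\tau, \tag{15}$$
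$$\|\Gamma^0\|\le(1+o(1))\bar s,\qquad \sum_{r\ge1}\operatorname{tr}\Gamma^r=o(\bar sm). \tag{16}$$

#### C.3.3 The insertion identity

Let $u^{(j)}$ be $u$ with entry $j$ set to zero. For any function $\Psi$, possibly depending on $\mathcal F$, reindexing the finite sum over $u$ gives
$$\mathbb E\Big[\sum_{j\in S}\Psi\big((j,u_j),u^{(j)}\big)\,\Big|\,\mathcal F\Big]=\mathbb E\Big[\sum_\alpha\lambda_\alpha\Psi(\alpha,u)\,\Big|\,\mathcal F\Big]. \tag{17}$$
This is a discrete form of the identity of Georgii (1976) and Nguyen and Zessin (1979). We apply it twice, in the spirit of the Bochner-type calculation of Boudou et al. (2006).

Fix a block $r$ and drop its superscript. Put
$$t=t_r=\frac{K\tau}{4(r+1)^2},\qquad d=d_r=(1-\Delta)x\tau\cdot\mathbf 1\{r=0\}.$$
Let $f(z)$ equal $1$ for $z+d\le t$, equal $0$ for $z+d\ge2t$, and be linear in between. Define
$$U=Gu,\qquad Q=\sum_{j\in S}\|G_j\|^2,\qquad h_\alpha=\langle G_\alpha,U\rangle,\qquad V=\sum_\alpha\lambda_\alpha G_\alpha.$$
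Then $T=\|U\|^2-Q$, and inserting $\alpha$ changes $T$ to $T+2h_\alpha$. Write $f_0=f(T)$ and $f_\alpha=f(T+2h_\alpha)$.

Inserting $\alpha$ also multiplies $\lambda_{\alpha'}$ by $J_{\alpha\alpha'}$. Here $J_{\alpha\alpha'}=\exp(-a^2\langle X_\alpha,DX_{\alpha'}\rangle)$ for sites on different coordinates, and $J_{\alpha\alpha'}=0$ for sites on the same coordinate.

Apply (17) first to $T=\sum_{j\in S}\langle u_jG_j,Gu^{(j)}\rangle$ and then to $U=\sum_{j\in S}u_jG_j$:
$$\mathbb E[Tf_0^2]=\mathbb E\sum_\alpha\lambda_\alpha h_\alpha f_\alpha^2=\mathbb E\Phi_1+\mathbb E\big[f_0^2\langle V,U\rangle\big]=\mathbb E[\Phi_1+\Phi_2+\Phi_3], \tag{18}$$
where
$$\Phi_1=\sum_\alpha\lambda_\alpha h_\alpha(f_\alpha^2-f_0^2),\qquad \Phi_2=\sum_\alpha\lambda_\alpha f_\alpha^2\langle V,G_\alpha\rangle,$$
$$\Phi_3=\sum_{\alpha,\alpha'}\lambda_\alpha\lambda_{\alpha'}f_\alpha^2\,(J_{\alpha\alpha'}-1)\langle G_\alpha,G_{\alpha'}\rangle.$$

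The complement of $\mathcal G$ is negligible here. To see this, let $\ell_\alpha=\exp(a\langle X_\alpha,DZ\rangle)$. Then $\lambda_\alpha\le\ell_\alpha$ and $\lambda_\alpha\lambda_{\alpha'}J_{\alpha\alpha'}\le\ell_\alpha\ell_{\alpha'}$, while
$$\mathbb E\ell_\alpha^4=\prod_i(1-16a^2D_{ii})^{-1/2}\le e^{16\mu^2}\le p.$$
Since $|h_\alpha|\le p^2$ and $|\langle G_\alpha,G_{\alpha'}\rangle|\le p$, each $\Phi_i$ has $L^2$ norm $O(p^4)$. So $\mathcal G^c$ contributes $O(p^{-6})$ per block.

In the same way, (17), (10) and (15) give
$$\mathbb EQ=\mathbb E\sum_\alpha\lambda_\alpha\|G_\alpha\|^2\le5\cdot2^{-3r/4}\bar sm. \tag{19}$$

#### C.3.4 The terms $\Phi_1$ and $\Phi_2$

Work on $\mathcal G$. By (10), (13) and (15),
$$\sum_\alpha\lambda_\alpha\le2\bar s,\qquad \Big\|\sum_\alpha\lambda_\alpha G_\alpha G_\alpha^T\Big\|\le\bar\gamma:=4\cdot2^{r/4}\bar s.$$
Put $\eta_\alpha=f_\alpha-f_0$, so that $|\eta_\alpha|\le2|h_\alpha|/t$. If some $\eta_\alpha\ne0$, then $T<2t$ or $T+2h_\alpha<2t$. In the second case, $\|U+G_\alpha\|^2\le2t+Q+2m$. In both cases, $\|U\|^2\le H:=4t+2Q+8m$. Therefore
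$$|\Phi_1|\le4\bar\gamma H/t,\qquad \mathcal E:=\sum_\alpha\lambda_\alpha\eta_\alpha^2\le4\bar\gamma H/t^2.$$

Let $V'=\sum_\alpha\lambda_\alpha\eta_\alpha G_\alpha$. By Cauchy–Schwarz, $\|V'\|^2\le\bar\gamma\mathcal E$ and $\|V\|^2\le2\bar s\bar\gamma$. Completing the square,
$$\Phi_2=\|f_0V+V'\|^2-\|V'\|^2+\sum_\alpha\lambda_\alpha\eta_\alpha^2\langle V,G_\alpha\rangle\ \ge\ -\big(\bar\gamma+\sqrt{4m\bar s\bar\gamma}\big)\mathcal E\ \ge\ -8\cdot2^{r/8}\tau\,\mathcal E.$$

By (19) and $m=O(\tau\log p)$,
$$\bar\gamma\,\mathbb EH/\tau^2\le40\cdot2^{-r/2}+O\big(2^{r/4}m^{-1/2}\log p\big).$$
In particular, $\mathbb E[\mathcal E\mathbf 1_{\mathcal G}]=O(1)$ in block $0$. Summing over $r\le\log_2m$ and using $K\ge1$,
$$\sum_r\mathbb E\big[(\Phi_1+\Phi_2)\mathbf 1_{\mathcal G}\big]\ge-\frac{C\tau}K\sum_r(r+1)^42^{r/8}\,\frac{\bar\gamma\,\mathbb EH}{\tau^2}\ge-\frac{C\tau}K-O\big(\tau m^{-1/8}\log^4m\,\log p\big). \tag{20}$$
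The last term is $o(\tau)$, because $\log p\le m^{1/10}$.

#### C.3.5 The term $\Phi_3$

Work again on $\mathcal G$, and replace $J_{\alpha\alpha'}-1$ by $-a^2\langle X_\alpha^\perp,DX_{\alpha'}^\perp\rangle$. By (11), the error is $O(a^2\log^2p)$ on different coordinates and $O(\mu^2)$ on the same coordinate. By Cauchy–Schwarz,
$$\sum_{j,l}w_jw_l|\langle G^r_j,G^r_l\rangle|\le\|w\|_1\|\Gamma^r\|_F.$$
So by (10), (13) and (15), the total error over all blocks is
$$O(a^2\bar s\tau\log^2p)+O(\mu^2m\|w\|_2^2)=O\big(\tau m^{-1/2}\log^2p\big)+O\big(\tau Le^{-3L/5}\big)=o(\tau).$$

The matrix $X_\alpha^\perp G_\alpha^T$ does not depend on the sign of $\alpha$. What remains of $\Phi_3$ is therefore
$$-a^2\langle AB,\ AB'\rangle_F,$$
where $B$ and $B'$ now denote the matrices with rows, indexed by $j\notin S$,
$$v_j^{-1/2}(\lambda_{j+}+\lambda_{j-})\,G_j^T\qquad\text{and}\qquad v_j^{-1/2}(\lambda_{j+}f_{j+}^2+\lambda_{j-}f_{j-}^2)\,G_j^T.$$
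Each row of $B'$ and of $B'-f_0^2B$ is no longer than the corresponding row of $B$.

Call row $j$ *heavy* if $w_j>v_0$ and *light* otherwise. Summed over all blocks, the heavy rows of $B$ have squared norm
$$O(m\|w\|_2^2/v_0)=O(\bar sme^{-\mu^2})=o(\bar sm).$$
By (10), the light rows satisfy $B_{\rm light}^TB_{\rm light}\preceq(1+o(1))\Gamma^r$.

**Blocks $r\ge1$.** By (14) and (16), their total contribution has absolute value at most
$$a^2\|A\|^2\sum_{r\ge1}\|B\|_F^2=o(a^2\bar s^2m)=o(\tau).$$

**Block $0$.** The matrix $B_{\rm light}$ has rank at most $m$, so
$$\|AB_{\rm light}\|_F^2\le\|B_{\rm light}\|^2\sum_{i\le m}s_i(A)^2.$$
Using (14), (16) and the bound on the heavy rows,
$$a^2\|AB\|_F^2\le(1-\Delta+o(1))\,a^2\tau^2=d_0+o(\tau).$$
Since $|f_\alpha^2-f_0^2|\le2|\eta_\alpha|$, Cauchy–Schwarz on each light row gives $\|B'-f_0^2B\|_F^2\le16m\mathcal E+o(\bar sm)$. Hence
$$a^2\langle AB,AB'\rangle_F\le f_0^2d_0+o(\tau)+O(\tau)\sqrt{\mathcal E/\bar s}.$$
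The last term has mean $o(\tau)$ on $\mathcal G$, because $\mathbb E[\mathcal E\mathbf 1_{\mathcal G}]=O(1)$ and $\bar s\to\infty$.

#### C.3.6 Summing the blocks

Write $f^r$ for the cutoff in block $r$. Combining (18), (20) and Section C.3.5 yields
$$\sum_r\mathbb E\big[(T^r+d_r)\,f^r(T^r)^2\big]\ge-C\tau/K-o(\tau).$$
For every $z$, we have $(z+d_r)f^r(z)^2\le\min(z+d_r,\,2t_r)$. Since $\sum_r2t_r\le K\tau$, the left side is at most
$$\mathbb E\min(\tilde T+d_0,\ K\tau)=\tau\,\mathbb E\min(\tilde F,K).$$
Dividing by $\tau$ proves Lemma C.4, and with it Theorem 2. ∎
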